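\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\errgen}{\mathrm{err}_{gen}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Generalization Bounds for Variational Inference\\ without Expansion Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization error of variational inference (VI) trained by stochastic gradient descent can be bounded by a weighted sum of gradient differences. In the bound of \citet{WK}, the weight of a step is the product of the expansion rates of all later steps. This product can be exponential in the training time, and it is infinite when gradients are discontinuous. For Gaussian VI with reparameterized gradients and a bounded evaluation loss, we replace it by the square root of the number of weight samples drawn after that step. Learning the variances costs one more factor, which measures how far the parameters travel, and a condition on the step size. The result is an $O(1/n)$ bound that is polynomial in the training time and needs no convexity, smoothness or added noise. A version for log-parameterized variances covers momentum and Adam. Lower bounds show that the new weights are optimal, up to a universal constant for fixed variances and up to logarithmic factors for learned variances.
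\end{abstract}

\section{Introduction}

Bayesian neural networks are commonly trained by fitting a Gaussian approximate posterior with stochastic gradient descent (SGD). Each step draws weights from the current posterior and differentiates through them \citep{KW,BBB}. \citet{WK} gave a stability analysis of this procedure. Their main theorem bounds the expected distance between the parameters learned in $T$ steps from two neighboring datasets of size $n$ by
\begin{align}
\label{eq:wk}
\frac1n\sum_{t=1}^T\Big(\prod_{s=t+1}^T\eta_s\Big)\alpha_t\,\E[\Delta_t],
\end{align}
and their generalization bounds follow from it. Here $\alpha_t$ is the step size, $\Delta_t$ is the norm of the difference between the gradients on a training point and on a fresh point, and $\eta_s$ is the Lipschitz constant of the $s$th update. For a nonconvex $L$-smooth objective the product can be of order $\exp(L\sum_t\alpha_t)$. For ReLU networks the sampled gradient is discontinuous, and no finite $\eta_s$ exists.

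The product arises because the two runs are given the same Gaussian noise. They then evaluate gradients at different weights, and the model can amplify the discrepancy. We compare the runs on the same \emph{sampled weights} instead. Every shared example then has the same weight gradient in both runs, whatever the model. The cost is a change of measure, which grows with the number of samples. With $M$ samples per step, the resulting generalization bound has the form \eqref{eq:wk} with
\[
\prod_{s=t+1}^T\eta_s\qquad\text{replaced by}\qquad \text{const}\cdot R\,\sqrt{M(T-t)+1}.
\]
For fixed variances $R=1$. For learned variances $R$ is essentially the longest distance traveled by one coordinate, in units of the smallest allowed standard deviation.

Learned variances are the main difficulty. Even when the sampled weights are given, the update of the standard deviation $\sigma$ depends on the current parameters, and it can expand distances. We show that it does not expand distances measured in $\sigma^2$, provided that single steps are not too large.

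The paper has three contributions. Theorem~\ref{thm:main} is the bound just described. It allows either the old or the new weight at each step, so it also contains the earlier bound for bounded losses. Theorem~\ref{thm:adam} treats momentum and Adam; the latter was left open by \citet{WK}. Theorems~\ref{thm:low1} and~\ref{thm:low2} show that the square root and the factor $R$ are both necessary.

\section{Related Work}

Stability bounds for SGD \citep{BE,HRS,Zhou} follow two runs with shared randomness, and \citet{WK} carried this method over to VI. We use their setting and their gradient differences. \citet{Zhang} study the tightness of such bounds for ordinary SGD. Recent improvements use additional structure, such as homogeneity of the network \citep{Ma} or smoothness and convexity \citep{Lei}.

For Langevin dynamics, noise added to each update gives $O(1/n)$ bounds without expansion factors \citep{Mou,Li,Banerjee}. Our reduction to total variation is the Bayes stability argument of \citet{Li}. \citet{WK} show by an example that the chain rule used there fails for VI if one conditions on the variational parameters. We condition on the Monte Carlo samples, to which the example does not apply. Bounds based on virtual perturbations \citep{Neu,Peng} need no added noise, but they contain terms for the sensitivity of the model to the perturbation. PAC-Bayes bounds for VI \citep{Alquier} are discussed in Section~\ref{sec:discussion}.

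With fixed variances, our algorithm is SGD with gradients evaluated at perturbed weights \citep{Orvieto}. \citet{Dupuis} bound its generalization error for strongly convex losses, after Poissonization. In this case the sampled weights are noisy prefix sums of gradients, as in private follow-the-regularized-leader \citep{Kairouz,Denisov}. Comparing two datasets on a common transcript is standard in that literature, and we borrow the idea. \citet{Ermis} use the noise of a modified variational dropout for privacy. The new elements here are the analysis of a noise scale that is itself learned by SGD, bounds in terms of first moments along the actual run, and the matching lower bounds.

\section{Preliminaries}

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, and let $\bar z\sim\mathcal D$ be independent of $S$. The variational family is $Q_\theta=\dN(m,\mathrm{diag}(\sigma^2))$, where $\theta=(m,\sigma)\in\mathbb R^d\times[\smin,\smax]^d$ and $0<\smin\le\smax\le\infty$. Operations and inequalities on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

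Step $t$ uses a batch $B_t\subseteq[n]$ of size $b$ and samples $W_t=(w_t^1,\dots,w_t^M)$, where
\[
w_t^k=m_{t-1}+\sigma_{t-1}\xi_t^k,\qquad \xi_t^k\sim\dN(0,I_d)\text{ independently}.
\]
The data term of the objective is estimated by a function $f_t(W_t,z)$. The evidence lower bound (ELBO) and direct loss minimization (DLM) use, respectively,
\[
f_t(W,z)=-\frac1M\sum_k\log p(z\mid w^k),\qquad f_t(W,z)=-\log\Big(\frac1M\sum_k p(z\mid w^k)\Big).
\]
We allow any $f_t$, and it may change with $t$, as under annealing or data augmentation. Let $\omega$ collect the initialization, the batches and any randomness in the $f_t$. We assume that $\omega$, the data and the $\xi_t^k$ are independent. Define
\[
g_t(W,z)=\sum_k\nabla_{w^k}f_t(W,z),\qquad h_t(W,z)=\sum_k w^k\,\nabla_{w^k}f_t(W,z),
\]
with any measurable convention where $f_t$ is not differentiable. The regularizer is $\lambda\,\kl(Q_\theta\,\|\,\dN(0,s_p^2I))$ with $\lambda\ge0$. We put $\kappa=\lambda/s_p^2$ and assume $\alpha_t\kappa\le1$. The reparameterized gradient on one example is then
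\[
\nabla F_t(\theta,z)=\Big(g_t(W_t,z)+\kappa m,\ \ \frac{h_t(W_t,z)-m\,g_t(W_t,z)-\lambda}{\sigma}+\kappa\sigma\Big).
\]
Write $g_t,h_t$ for the averages of $g_t(W_t,z_i),h_t(W_t,z_i)$ over $i\in B_t$. SGD performs the update
\begin{align}
\label{eq:sgd}
\begin{aligned}
m_t&=(1-\alpha_t\kappa)m_{t-1}-\alpha_tg_t,\\
\sigma_t&=\mathrm{clip}\Big((1-\alpha_t\kappa)\sigma_{t-1}+\frac{u_t}{\sigma_{t-1}}\Big),
\qquad u_t=\alpha_t(\lambda-h_t+m_{t-1}g_t),
\end{aligned}
\end{align}
where clip is the projection on $[\smin,\smax]^d$. If $\smin=\smax$ we say that the variance is \emph{fixed}, and we drop the second component of $\nabla F_t$.

The evaluation loss $\loss(w,z)$ is any measurable function with values in $[0,C]$. Writing $\loss(w,\mathcal D)$ and $\loss(w,S)$ for its population and empirical averages, the generalization error is
\[
\errgen=\E\,\E_{w\sim Q_{\theta_T}}[\loss(w,\mathcal D)-\loss(w,S)].
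\]
Our bounds use $\tau=\sum_t\alpha_t$, $N_t=M(T-t)+1$, and two quantities computed along the run on $S$:
\begin{align*}
\Delta_t&=\frac1b\sum_{i\in B_t}\|\nabla F_t(\theta_{t-1},\bar z)-\nabla F_t(\theta_{t-1},z_i)\|,\\
R&=\frac1{\smin}\max_{j\le d}\ \max\Big\{\max_{0\le t\le T}\sigma_{t,j},\ \sum_{t=1}^T\alpha_t|g_{t,j}|\Big\}\ \ge1.
\end{align*}
For independent uniform batches, $\E[\Delta_t]$ is the quantity in \eqref{eq:wk}. As in that bound, $\eta_t\le\infty$ denotes a Lipschitz constant of the map $\theta_{t-1}\mapsto\theta_t$ that is valid for every fixed choice of the data, $\omega$ and $\xi_t$.

\section{Generalization Bounds through the Sampled Weights}

\subsection{Bayes Stability along a Sample Path}

Let $i$ be uniform on $[n]$ and independent of everything else. For $A\subseteq[T]$, \emph{run $A$} is the run that uses $\bar z$ in place of $z_i$ at the steps in $A$. Thus run $\emptyset$ is the run on $S$. Given $(S,\bar z,i,\omega)$, let $\mu^A$ be the law of a weight drawn from the final posterior of run $A$, averaged over the Monte Carlo samples.

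\begin{lemma}[Bayes stability]
\label{lem:bayes}
For every $A\subseteq[T]$,
$|\errgen|\le C\,\E[\tv(\mu^\emptyset,\mu^A)]+C\,\E[\tv(\mu^\emptyset,\mu^{[T]\setminus A})]$.
\end{lemma}
\begin{proof}
The training set of run $[T]$ is distributed as $S$ and is independent of $z_i$. Hence
\[
\errgen=\E\int\loss(w,z_i)\,(\mu^{[T]}-\mu^\emptyset)(dw),
\]
and $|\errgen|\le C\,\E[\tv(\mu^\emptyset,\mu^A)+\tv(\mu^A,\mu^{[T]})]$. Exchanging $z_i$ and $\bar z$ preserves the joint distribution and turns $(\mu^A,\mu^{[T]})$ into $(\mu^{[T]\setminus A},\mu^\emptyset)$.
\end{proof}

The chain rule followed by Pinsker's inequality would give second moments of the gradient differences. The next lemma keeps the expectation outside the square root. Inequalities of this kind are classical \citep{Lenglart,KLS}, and the weighting in the proof is a standard martingale device \citep{Garsia}.

\begin{lemma}
\label{lem:pinsker}
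Let $P,\bar P$ be laws of $(Y_1,\dots,Y_N)$ with positive conditional densities $p_t,\bar p_t$. Suppose $k_t=\kl(p_t(\cdot\mid Y_{<t})\,\|\,\bar p_t(\cdot\mid Y_{<t}))$ is finite, and let $K=\sum_tk_t$. Then
\[
\tv(P,\bar P)\le2\,\E_P\sqrt K\qquad\text{and}\qquad\tv(P,\bar P)\le3\,\E_P\min\{1,\sqrt K\}.
\]
\end{lemma}
\begin{proof}
All expectations are under $P$. Fix $c>0$. Call step $t$ active if $k_1+\dots+k_t\le c$; this is determined by $Y_{<t}$. Let $\Lambda_t$ be the product of the ratios $\bar p_s(Y_s\mid Y_{<s})/p_s(Y_s\mid Y_{<s})$ over the active $s\le t$, and let $J_t$ be the sum of $k_s$ over the same steps. Then $J_N\le\min\{K,c\}$. The process $U_t=\Lambda_t-1-\log\Lambda_t$ is nonnegative and starts at zero. Since $\Lambda_t$ is a martingale,
\[
\E[U_t-U_{t-1}\mid Y_{<t}]=J_t-J_{t-1},
\]
and in particular $\E U_t\le c$. For $\gamma>0$, the weights $a_t=(\gamma+J_t)^{-1/2}$ are bounded, predictable and nonincreasing. Therefore
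\[
\E[a_NU_N]\le\E\sum_ta_t(U_t-U_{t-1})=\E\sum_t\frac{J_t-J_{t-1}}{\sqrt{\gamma+J_t}}\le2\,\E\sqrt{\gamma+J_N}.
\]
By Cauchy--Schwarz, $(\E\sqrt{U_N})^2\le\E[a_NU_N]\,\E[1/a_N]$. Letting $\gamma\to0$ gives $\E\sqrt{U_N}\le\sqrt2\,\E\sqrt{J_N}$. Now $(1-x)_+^2\le2(x-1-\log x)$ for $x>0$, and $\Lambda_N=d\bar P/dP$ when $K\le c$. Hence
\[
\tv(P,\bar P)=\E(1-d\bar P/dP)_+\le2\,\E\sqrt{\min\{K,c\}}+P(K>c).
\]
Take $c\to\infty$ for the first claim and $c=1$ for the second.
\end{proof}

We also need elementary bounds on the divergence between two Gaussians.

\begin{lemma}
\label{lem:kl}
If $\sigma,\bar\sigma\ge\smin$, then
\[
\kl(Q_\theta\,\|\,Q_{\bar\theta})\le\frac{\|m-\bar m\|^2}{2\smin^2}+\min\Big\{\frac{\|\sigma-\bar\sigma\|^2}{\smin^2},\ \frac{\|\sigma^2-\bar\sigma^2\|^2}{4\smin^4}\Big\}.
\]
If $\|\log\sigma-\log\bar\sigma\|\le1/2$, the minimum may be replaced by $2\|\log\sigma-\log\bar\sigma\|^2$.
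\end{lemma}
\begin{proof}
Let $\psi(x)=x-1-\log x$, so that $\psi(x)\le(x-1)^2/(2\min\{1,x\})$. With $x=\sigma_j/\bar\sigma_j$, coordinate $j$ contributes $(m_j-\bar m_j)^2/(2\bar\sigma_j^2)+\psi(x^2)/2$. For the first entry of the minimum, write $\psi(x^2)=(x-1)^2+2\psi(x)$ and bound $\psi(x)$. For the second, bound $\psi(x^2)$ directly. The last claim follows from $e^y-1-y\le y^2$ for $|y|\le1$.
\end{proof}

\subsection{Bounds on Replayed Parameter Differences}

Fix $(S,\bar z,i,\omega)$ and $A$. By \eqref{eq:sgd}, the parameters of any run after $t$ steps are a deterministic function of its samples $W_1,\dots,W_t$. Let $\theta_t$ be this function for run $\emptyset$ and $\bar\theta_t$ the function for run $A$. We evaluate \emph{both} at the samples of run $\emptyset$, and call $\bar\theta_t$ the \emph{replayed} parameters. Bars on $g_t,h_t,u_t$ refer to the replay.

Apply Lemma~\ref{lem:pinsker} to the laws of $(W_1,\dots,W_T,w)$ in the two runs, where $w$ is the final draw. Their last marginals are $\mu^\emptyset$ and $\mu^A$, so the lemma bounds $\tv(\mu^\emptyset,\mu^A)$ in terms of
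\[
K=M\sum_{t=1}^{T-1}\kl(Q_{\theta_t}\|Q_{\bar\theta_t})+\kl(Q_{\theta_T}\|Q_{\bar\theta_T}).
\]
For nonnegative numbers $x_s$, Minkowski's inequality gives
\begin{align}
\label{eq:mink}
\sqrt{\kl(Q_{\theta_t}\|Q_{\bar\theta_t})}\le\sum_{s\le t}x_s\ \text{ for all }t
\quad\Longrightarrow\quad\sqrt K\le\sum_{s=1}^T\sqrt{N_s}\,x_s.
\end{align}
The direct effect of the replacement at step $t$ is
\[
\delta_t=(\delta_t^m,\delta_t^\sigma)=\frac{\one\{t\in A,\ i\in B_t\}}{b}\big(\nabla F_t(\theta_{t-1},\bar z)-\nabla F_t(\theta_{t-1},z_i)\big).
\]
Run $\emptyset$ does not depend on $i$, so averaging over $i$ alone gives
\begin{align}
\label{eq:avg}
\E_i\|\delta_t\|=\one\{t\in A\}\,\Delta_t/n.
\end{align}

Our only condition on the run is that the term $u_t/\sigma_{t-1}$ in \eqref{eq:sgd} never raises a standard deviation by more than $\smin$:
\begin{align}
\label{eq:small}
u_{t,j}/\sigma_{t-1,j}\le\smin\qquad\text{for all }t,j.
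\end{align}
It concerns run $\emptyset$ and is not required of the replay.

\begin{lemma}[Replay]
\label{lem:replay}
Let $V_t=\sum_{s\le t}\alpha_s\|\delta_s\|$. Then $\|m_t-\bar m_t\|\le V_t$. If \eqref{eq:small} holds and $RV_t\le\smin/9$, then also
\[
\|\sigma_t^2-\bar\sigma_t^2\|\le9\,\smin RV_t.
\]
\end{lemma}
\begin{proof}
Divide $m,\sigma,\alpha_sg_s,\alpha_s\delta_s$ by $\smin$, and $\alpha_sh_s,\alpha_s\lambda$ by $\smin^2$. This preserves \eqref{eq:sgd} and $R$, so we may assume $\smin=1$. Because the samples are shared,
\[
\bar g_s-g_s=\delta_s^m,\qquad \bar h_s-h_s-m_{s-1}\delta_s^m=\sigma_{s-1}\delta_s^\sigma.
\]
Define the vectors $p_s=\sum_{r\le s}\alpha_r|\delta_r^m|$ and $q_s=\sum_{r\le s}\alpha_r|\delta_r^\sigma|$. The update of the mean gives $|m_s-\bar m_s|\le p_s$, which proves the first claim.

For the second claim, let
\[
e_s=\bar u_s-u_s=\alpha_s\big[-\sigma_{s-1}\delta_s^\sigma+(\bar m_{s-1}-m_{s-1})(g_s+\delta_s^m)\big].
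\]
By the definition of $R$, and since $\sum_{s\le t}p_{s-1}(p_s-p_{s-1})\le p_t^2/2$, we have $\sum_{s\le t}|e_s|\le R(q_t+p_t)+p_t^2/2$. Also $\|p_t+q_t\|\le\sqrt2V_t$ and $\|p_t^2\|\le V_t^2\le V_t/9$. Therefore
\begin{align}
\label{eq:esum}
\Big\|\sum_{s\le t}|e_s|\Big\|\le\tfrac32RV_t\le\tfrac16.
\end{align}

Now fix a coordinate and a step $s\le t$. Write $c=1-\alpha_s\kappa\in[0,1]$, $v=\sigma_{s-1}^2$, $\bar v=\bar\sigma_{s-1}^2$ and $u=u_s$. Then $v,\bar v\ge1$, and $u\le\sqrt v$ by \eqref{eq:small}. The new variance $\sigma_s^2$ is the projection on $[1,\smax^2]$ of
\[
\phi(v,u)=\big(c\sqrt v+u/\sqrt v\big)_+^2,
\]
and $\bar\sigma_s^2$ is the projection of $\phi(\bar v,\bar u_s)$. We claim that
\begin{align}
\label{eq:nonexp}
|\phi(v,u)-\phi(\bar v,u)|\le|v-\bar v|.
\end{align}
If $u\ge0$, the difference equals $(v-\bar v)(c^2-u^2/(v\bar v))$, and both $c^2$ and $u^2/(v\bar v)$ lie in $[0,1]$. If $u<0$, the derivative of $\phi(\cdot,u)$ at $x$ is $c^2-u^2/x^2\in[0,1]$ where $cx>|u|$, and zero elsewhere. This proves \eqref{eq:nonexp}.

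Next suppose $|v-\bar v|\le1$. By \eqref{eq:esum}, every $u'$ between $u$ and $\bar u_s$ satisfies $u'\le\sqrt v+1/6\le\sqrt{2\bar v}+1/6$. Hence
\[
0\le\partial_u\phi(\bar v,u')=2(c+u'/\bar v)_+\le2(1+\sqrt2+1/6)\le6.
\]
Since projection is nonexpansive, this and \eqref{eq:nonexp} give $|\sigma_s^2-\bar\sigma_s^2|\le|v-\bar v|+6|e_s|$. By induction, $|\sigma_s^2-\bar\sigma_s^2|\le6\sum_{r\le s}|e_r|$. The right side is at most $1$ by \eqref{eq:esum}, so the supposition holds at the next step. Taking norms and using \eqref{eq:esum} again finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\cG$ be any event, determined by $S$, $\bar z$, $\omega$ and the samples of the run on $S$, on which \eqref{eq:small} holds. Then SGD satisfies
\begin{align}
\label{eq:main}
|\errgen|\le\frac{27\,C}{n\smin}\sum_{t=1}^T\sqrt{N_t}\,\alpha_t\,\E[\one_{\cG}R\Delta_t]+3C\Pr(\cG^c).
\end{align}
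More generally, for every $A\subseteq[T]$,
\begin{align}
\label{eq:hybrid}
|\errgen|\le\frac{C}{n\smin}\bigg[\sum_{t\in A}\sqrt{N_t}\,\alpha_t\E[27\,\one_{\cG}R\Delta_t]+\sum_{t\notin A}\Big(\prod_{s=t+1}^T\eta_s\Big)\alpha_t\E[\Delta_t]\bigg]+3C\Pr(\cG^c).
\end{align}
The last term can be dropped if $A=\emptyset$. If the variance is fixed, it can be dropped for every $A$, and $27\,\one_{\cG}R$ can be replaced by $\sqrt2$.
\end{theorem}
\begin{proof}
We bound the two terms of Lemma~\ref{lem:bayes}. For the first, let
\[
X=\frac R{\smin}\sum_t\sqrt{N_t}\,\alpha_t\|\delta_t\|.
\]
Suppose $\cG$ holds and $X\le1/9$. Then Lemma~\ref{lem:replay} applies at every $t$, and Lemma~\ref{lem:kl} gives
\[
\kl(Q_{\theta_t}\|Q_{\bar\theta_t})\le\Big(\frac12+\frac{81R^2}4\Big)\frac{V_t^2}{\smin^2}\le\Big(\frac{5RV_t}{\smin}\Big)^2.
\]
So $\sqrt K\le5X$ by \eqref{eq:mink}. It follows that $\min\{1,\sqrt K\}\le9X\one_{\cG}+\one_{\cG^c}$ in all cases. By Lemma~\ref{lem:pinsker},
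\[
\E[\tv(\mu^\emptyset,\mu^A)]\le27\,\E[X\one_{\cG}]+3\Pr(\cG^c),
\]
and \eqref{eq:avg} yields the first sum and the last term of \eqref{eq:hybrid}. If $A=\emptyset$, the left side is zero. If the variance is fixed, then $\kl(Q_{\theta_t}\|Q_{\bar\theta_t})\le V_t^2/(2\smin^2)$ always, and we use the bound $2\,\E\sqrt K$ instead.

For the second term we use the coupling of \citet{HRS} and \citet{WK}. Let $\theta_t'$ be the iterates of run $[T]\setminus A$ driven by the same $\xi_t^k$ as run $\emptyset$, and define $\delta_t'$ as $\delta_t$ with $[T]\setminus A$ in place of $A$. Then
\[
\|\theta_t-\theta_t'\|\le\eta_t\|\theta_{t-1}-\theta_{t-1}'\|+\alpha_t\|\delta_t'\|.
\]
Convexity of total variation, Pinsker's inequality and Lemma~\ref{lem:kl} give $\E[\tv(\mu^\emptyset,\mu^{[T]\setminus A})]\le\E\|\theta_T-\theta_T'\|/\smin$. Unrolling the recursion and averaging over $i$ yields the second sum. Finally, \eqref{eq:main} is the case $A=[T]$.
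\end{proof}

The case $A=\emptyset$ is $C/\smin$ times \eqref{eq:wk}. The bound of \citet{WK} for bounded losses has an additional term, the square root of an expected $\ell_1$ difference of standard deviations, which their theorem controls only at rate $n^{-1/2}$. Lemma~\ref{lem:kl} removes that term. The case $A=[T]$ removes the expansion rates, and it has the following worst-case form.

\begin{corollary}
\label{cor:poly}
Consider ELBO or DLM, and suppose that $\|\nabla_w\log p(z\mid w)\|\le G$ for all $w,z$. Let the initial standard deviations be at most $\sigma_{\rm init}$. Put $\ell=\sqrt{2\log(2dMTn)}$ and $H=G\ell+\lambda/\smin$. If $\alpha_t\le\smin/H$ for all $t$, then
\[
|\errgen|\le\frac{3C}n\Big(1+\frac{27\,G\ell\,\tau(\sigma_{\rm init}+H\tau)\sqrt{MT}}{\smin^2}\Big).
\]
If the variance is fixed, then $|\errgen|\le2\sqrt2\,CG\tau\sqrt{MT}/(n\smin)$, without this restriction on the step sizes.
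\end{corollary}
\begin{proof}
For both objectives, $\nabla_{w^k}f_t=-\pi_k\nabla\log p(z\mid w^k)$ for some probability vector $\pi$, so $\sum_k\|\nabla_{w^k}f_t\|\le G$. With fixed variance this gives $\Delta_t\le2G$, and the last claim follows from $N_t\le MT$.

Otherwise, let $\cG$ be the event that all coordinates of all $\xi_t^k$ lie in $[-\ell,\ell]$. Then $\Pr(\cG^c)\le1/n$. The data part of the gradient in $\sigma$ is $\sum_k\xi_t^k\nabla_{w^k}f_t$, which has norm at most $G\ell$ on $\cG$. So on $\cG$ we have $u_t/\sigma_{t-1}\le\alpha_tH$, which gives \eqref{eq:small} and $R\le(\sigma_{\rm init}+H\tau)/\smin$. On the same event $\Delta_t\le2G\sqrt{1+\ell^2}\le3G\ell$. Substitute these into \eqref{eq:main}.
\end{proof}

Treat $M,G,\lambda,\smin$ and $\sigma_{\rm init}$ as constants, and let $\tilde O$ hide logarithms. For admissible steps $\alpha_t=c/t$ the bound is $\tilde O(\sqrt T/n)$, whereas the worst case of \eqref{eq:wk} for an $L$-smooth objective is of order $T^{cL}/n$. For $\alpha_t=1/\sqrt T$ it is $\tilde O(T^{3/2}/n)$, in place of $e^{L\sqrt T}/n$.

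\subsection{Momentum and Adam}

The replay also handles optimizers with memory. In this subsection the parameters are $(m,\rho)$, where $\rho=\log\sigma$ is clipped to $[\log\smin,\log\smax]^d$. The log-prior is estimated at the sampled weights, as in \citet{BBB}, and is included in $f_t$. The gradient used to define $\delta_t=(\delta_t^m,\delta_t^\rho)$ and $\Delta_t$ is now
\[
\nabla F_t(\theta,z)=\big(g_t(W_t,z),\ h_t(W_t,z)-m\,g_t(W_t,z)-\lambda\big).
\]

\begin{definition}
Suppose that at step $t$ an optimizer subtracts $D_t(\gamma_1,\dots,\gamma_t)$ from each scalar parameter, where $\gamma_1,\dots,\gamma_t$ are the batch gradients of that parameter. It has \emph{sensitivities} $a_1,\dots,a_T\ge0$ if, for all sequences $\gamma,\gamma'$ and all $t\le T$,
\[
\sum_{s\le t}|D_s(\gamma)-D_s(\gamma')|\le\sum_{s\le t}a_s|\gamma_s-\gamma_s'|.
\]
\end{definition}

This is a property of the optimizer alone and does not involve the model.

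\begin{theorem}
\label{thm:adam}
For an optimizer with sensitivities $a_t$, let $R'=1+1/\smin+\max_j\sum_ta_t|g_{t,j}|$. Then
\[
|\errgen|\le\frac{9C}n\sum_{t=1}^T\sqrt{N_t}\,a_t\,\E[R'\Delta_t].
\]
For any nonincreasing step sizes, SGD with momentum $\beta\in[0,1)$ has $a_t=\alpha_t/(1-\beta)$. Adam \citep{Adam} with $\beta_1^2<\beta_2<1$ and offset $\varepsilon>0$ has
\[
a_t=\frac{2B\,\alpha_t}{\varepsilon(1-\sqrt{\beta_2})},\qquad B=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}.
\]
\end{theorem}
\begin{proof}
The parameters are again functions of the samples. Define $p_t,q_t,V_t$ as in Lemma~\ref{lem:replay}, with $a_s$ for $\alpha_s$ and $\delta^\rho$ for $\delta^\sigma$. The gradients of $m$ in the replay and in the run differ by $\delta_s^m$, so $|m_t-\bar m_t|\le p_t$. The gradients of $\rho$ differ by $\delta_s^\rho-(\bar m_{s-1}-m_{s-1})(g_s+\delta_s^m)$. Clipping is nonexpansive, so
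\[
|\rho_t-\bar\rho_t|\le q_t+p_t\sum_sa_s|g_s|+p_t^2/2.
\]
Let $X=R'\sum_t\sqrt{N_t}\,a_t\|\delta_t\|$. If $X\le1/3$, then $V_t\le1/3$ and $\|\rho_t-\bar\rho_t\|\le\frac76(R'-1/\smin)V_t\le1/2$. The last part of Lemma~\ref{lem:kl} then gives $\sqrt{\kl(Q_{\theta_t}\|Q_{\bar\theta_t})}\le2R'V_t$, and $\sqrt K\le2X$ by \eqref{eq:mink}. Thus $\min\{1,\sqrt K\}\le3X$ always. The bound follows from Lemmas~\ref{lem:bayes} and~\ref{lem:pinsker} with $A=[T]$, and \eqref{eq:avg}.

For momentum, $D_t=\alpha_t\sum_{s\le t}\beta^{t-s}\gamma_s$, and we sum a geometric series. For Adam, $D_t=\alpha_tx_t/(y_t+\varepsilon)$, where $x_t=\sum_{s\le t}c_{ts}\gamma_s$ and $y_t=(\sum_{s\le t}c_{ts}'\gamma_s^2)^{1/2}$. With or without bias correction,
\[
0\le c_{ts}\le\beta_1^{t-s},\qquad(1-\beta_2)\beta_2^{t-s}\le c_{ts}'\le\beta_2^{t-s}.
\]
Cauchy--Schwarz gives $|x_t|\le By_t$. Let $x_t',y_t'$ correspond to $\gamma'$. Since $y_t$ is a weighted Euclidean norm of $\gamma$, and since $B\ge1$ and $\beta_1\le\sqrt{\beta_2}$,
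\[
|D_t(\gamma)-D_t(\gamma')|\le\frac{\alpha_t}\varepsilon\big(|x_t-x_t'|+B|y_t-y_t'|\big)\le\frac{2B\alpha_t}\varepsilon\sum_{s\le t}\beta_2^{(t-s)/2}|\gamma_s-\gamma_s'|.
\]
Summing over $t$ gives the stated sensitivities.
\end{proof}

\subsection{Discussion: Comparison with PAC-Bayes Bounds}
\label{sec:discussion}

PAC-Bayes bounds also need no expansion rates. Consider fixed variance, $\kappa=0$ and gradients bounded by $G$. The divergence of the final posterior from the initial one is at most $(G\tau/\smin)^2/2$, which gives a bound of order $CG\tau/(\smin\sqrt n)$. Corollary~\ref{cor:poly} multiplies this by a factor of order $\sqrt{MT/n}$, so it is stronger when $MT\ll n$. With large batches this regime includes many epochs. For example, with $M=1$, $n=50000$ and $b=1000$, one has $MT<n$ until epoch 1000. By contrast, the elementary bound $CbT/n$, which counts the examples that are ever used, is vacuous after one epoch. Theorem~\ref{thm:main} also scales with gradient differences, which can be much smaller than the gradients that move the posterior. When $MT\gg n$, as happens if every example receives its own weight sample, the PAC-Bayes bound can be the better one.

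\section{Optimality of the Bounds}

The following results bound the generalization error itself from below. Both use full batches, $\lambda=0$, a 0--1 evaluation loss, and the ELBO estimator with a smooth loss in place of $-\log p$. The first construction amplifies a signal with a concave quadratic, as in stability lower bounds for SGD \citep{Zhang}. It detects training points by an inner product, as in tracing attacks \citep{Dwork}.

\begin{theorem}[Fixed variance]
\label{thm:low1}
Fix $n,M\ge1$, $T\ge2$, $\Delta,\smin>0$ and positive nonincreasing step sizes. There is a problem with fixed variance and $\Delta_t\le\Delta$ for all $t$ such that
\[
\errgen\ge\frac1{34}\min\Big\{1,\frac{\Delta\tau\sqrt{MT}}{n\smin}\Big\}.
\]
If the step size is constant and $M\le T$, the loss can be chosen independent of $t$, at the cost of a factor $O(\log^{3/2}T)$ in the second entry of the minimum.
\end{theorem}
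\begin{proof}
Let $z$ be uniform on the $2d$ signed standard basis vectors, let $m_0=0$, and let the loss at step $t$ be
\[
-\frac{c_t}{2\alpha_t}\|w\|^2-\frac\Delta2\langle z,w\rangle,\qquad c_t\ge0.
\]
Then $\Delta_t\le\Delta$. Writing $\hat z$ for the mean of $S$, the update is
\[
m_t=(1+c_t)m_{t-1}+\frac{\alpha_t\Delta}2\hat z+\frac{c_t\smin}M\sum_k\xi_t^k.
\]
Put $\Gamma_t=\prod_{s>t}(1+c_s)$, so that $c_t\Gamma_t=\Gamma_{t-1}-\Gamma_t$. Given $S$, the final draw is
\[
w\sim\dN\Big(\frac\Delta2\sum_{t=1}^T\alpha_t\Gamma_t\,\hat z,\ v\smin^2I\Big),\qquad v=1+\frac1M\sum_{t=1}^T(c_t\Gamma_t)^2.
\]
Take $\loss(w,z)=\one\{\langle w,z\rangle\le0\}$. Its population value is $1/2$. With probability at least $1-n/d$, no other example uses the coordinate of $z_i$, and then $\langle\hat z,z_i\rangle=1/n$. Let $\Phi$ be the standard normal distribution function. As $d\to\infty$,
\[
\errgen\to\Phi(x)-\tfrac12>\tfrac13\min\{1,x\},\qquad x=\frac{\Delta\sum_t\alpha_t\Gamma_t}{2n\smin\sqrt v}.
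\]

For the first claim, choose $c_t$ so that $\Gamma_t=1+(T-t)\sqrt{M/T}$. Then $v=2$. Both $\alpha_t$ and $\Gamma_t$ are nonincreasing, so Chebyshev's sum inequality gives $\sum_t\alpha_t\Gamma_t\ge\frac\tau T\sum_t\Gamma_t\ge\tau\sqrt{MT}/4$. The claim follows because $24\sqrt2<34$.

For the second claim, take $c_t=c=\log(MT)/(2T)$. From $c-c^2/2\le\log(1+c)\le c$ and $M\le T$ we get $\frac34\sqrt{MT}\le(1+c)^T\le\sqrt{MT}$. Summing geometric series gives $v\le1+cT/2=O(\log T)$ and $\sum_t\Gamma_t=((1+c)^T-1)/c=\Omega(T\sqrt{MT}/\log T)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that the worst-case error with fixed variance, nonincreasing steps and $\Delta_t\le\Delta$ is
\[
\Theta\Big(C\min\Big\{1,\frac{\Delta\tau\sqrt{MT}}{n\smin}\Big\}\Big).
\]
In particular, using more Monte Carlo samples makes the worst case worse. The next result shows that learning the variances does so too.

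\begin{theorem}[Learned variance]
\label{thm:low2}
Let $T\to\infty$, $n\le T^{10}$ and $\log^2T\le r\le T^{1/4}$. There are problems with $3T+1$ steps, $M=1$, $\alpha_t=1$, $\smin=1/2$ and $\smax=\infty$ for which $\errgen=1/2-o(1)$, although the following hold on an event $\cG$ of probability $1-o(1)$: condition \eqref{eq:small}, and
\[
R=O(r\log^3T),\qquad\Delta_1=O\Big(\frac{n\log^9T}{r\sqrt T}\Big),\qquad\Delta_t=0\ \text{ for }t>1.
\]
\end{theorem}

For these problems the right side of \eqref{eq:main} is $O(\log^{12}T)$, so the bound is attained up to logarithmic factors. Taking $r=T^{1/4}$ shows that \eqref{eq:main} becomes false if $R$ is replaced by $R^{1-\gamma}$ for any fixed $\gamma\in(0,1]$, even with additional logarithmic factors. The proof is in Appendix~\ref{app:proof}.

\section{Conclusion and Future Work}

The weight samples that VI already draws limit how much training can amplify the influence of one example. This gives stability bounds without expansion factors, for learned variances and for adaptive optimizers, and the bounds for SGD are essentially optimal.

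Several questions remain. Our results hold in expectation and for bounded evaluation losses; they do not improve the Wasserstein bound of \citet{WK} for unbounded losses. The construction for Theorem~\ref{thm:low2} changes the loss between phases of training, and we do not know whether the factor $R$ is needed for a single fixed loss. We have not evaluated the bounds numerically, and the constants, especially for Adam, are not optimized.

\begin{thebibliography}{99}
\small
\bibitem[Alquier et~al.(2016)]{Alquier} P.~Alquier, J.~Ridgway, and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{JMLR}, 2016.
\bibitem[Banerjee et~al.(2022)]{Banerjee} A.~Banerjee, T.~Chen, X.~Li, and Y.~Zhou. Stability based generalization bounds for exponential family Langevin dynamics. \emph{ICML}, 2022.
\bibitem[Blundell et~al.(2015)]{BBB} C.~Blundell, J.~Cornebise, K.~Kavukcuoglu, and D.~Wierstra. Weight uncertainty in neural networks. \emph{ICML}, 2015.
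\bibitem[Bousquet and Elisseeff(2002)]{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Denisov et~al.(2022)]{Denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022.
\bibitem[Du et~al.(2018)]{Du} S.~Du, W.~Hu, and J.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Dupuis et~al.(2025)]{Dupuis} B.~Dupuis, M.~Haddouche, G.~Deligiannidis, and U.~Simsekli. Generalization bounds for Markov algorithms through entropy flow computations. arXiv:2502.07584, 2025.
\bibitem[Dwork et~al.(2015)]{Dwork} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Ermis and Cemgil(2017)]{Ermis} B.~Ermis and A.~T. Cemgil. Differentially private variational dropout. arXiv:1712.02629, 2017.
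\bibitem[Garsia(1973)]{Garsia} A.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem[Hardt et~al.(2016)]{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Kabanov et~al.(1986)]{KLS} Yu.~Kabanov, R.~Liptser, and A.~Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields}, 1986.
\bibitem[Kairouz et~al.(2021)]{Kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.
\bibitem[Kingma and Ba(2015)]{Adam} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem[Kingma and Welling(2014)]{KW} D.~Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
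\bibitem[Lei et~al.(2026)]{Lei} Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
\bibitem[Lenglart(1977)]{Lenglart} E.~Lenglart. Relation de domination entre deux processus. \emph{Ann. Inst. H. Poincar\'e B}, 1977.
\bibitem[Li et~al.(2020)]{Li} J.~Li, X.~Luo, and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}, 2020.
\bibitem[Ma et~al.(2026)]{Ma} W.~Ma, Y.~Sui, J.~Teng, B.~Wang, J.~Xu, and J.~Yang. Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936, 2026.
\bibitem[Mou et~al.(2018)]{Mou} W.~Mou, L.~Wang, X.~Zhai, and K.~Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. \emph{COLT}, 2018.
\bibitem[Neu et~al.(2021)]{Neu} G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. \emph{COLT}, 2021.
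\bibitem[Orvieto et~al.(2022)]{Orvieto} A.~Orvieto, H.~Kersting, F.~Proske, F.~Bach, and A.~Lucchi. Anticorrelated noise injection for improved generalization. \emph{ICML}, 2022.
\bibitem[Peng et~al.(2026)]{Peng} Z.~Peng, J.~Zhang, Y.~Wang, L.~Qi, Y.~Shi, and Y.~Gao. Leveraging flatness to improve information-theoretic generalization bounds for SGD. arXiv:2601.01465, 2026.
\bibitem[Wei and Khardon(2025)]{WK} Y.~Wei and R.~Khardon. Stability-based generalization bounds for variational inference. arXiv:2502.12353, 2025.
\bibitem[Zhang et~al.(2022)]{Zhang} Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. \emph{UAI}, 2022.
\bibitem[Zhou et~al.(2022)]{Zhou} Y.~Zhou, Y.~Liang, and H.~Zhang. Understanding generalization error of SGD in nonconvex optimization. \emph{Machine Learning}, 2022.
\end{thebibliography}

\appendix

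\section{Proof of Theorem~\ref{thm:low2}}
\label{app:proof}

Gradient flow on the loss $w_1w_2$ conserves $w_1^2-w_2^2$ \citep{Du}. With learned variances, SGD nearly conserves the expectation of this quantity under the posterior, for every realization of the samples. We use this to gain a factor $r$ without a corresponding increase in noise. We then gain a factor $\sqrt T$ as in Theorem~\ref{thm:low1}.

\paragraph{Construction.}
Let $L=\log T$ and $\zeta=L^8/\sqrt T$. There are $n^2T$ blocks of four coordinates. Each block starts at $m=(r,r,0,0)$ and $\sigma=(1,1,1,1)$. An example $z=(j,y)$ consists of a uniform block $j$ and an independent uniform sign $y$. The evaluation loss is $\one\{y(w_{j,3}+w_{j,4})\le0\}$, whose population value is $1/2$.

The first step uses the loss $-(n\zeta/r)\,y\,w_{j,1}$. Three phases of $T$ steps follow. Their losses do not depend on the data, so $\Delta_t=0$ for $t>1$. They are the sums over all blocks of
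\[
c_1w_1w_2,\qquad-c_2w_3(w_1^2-w_2^2),\qquad-c_3w_3w_4,
\]
respectively. From here on, subscripts on $w,m,\sigma,\xi$ denote coordinates within a block. The constants are given by $(1-c_1)^T=1/r$, $c_2=1/(TL^4)$ and $(1+c_3)^T=\sqrt T$. Thus $c_1,c_3=O(L/T)$.

With probability at least $1-1/T$, no two training examples share a block. Condition on such a dataset. Consider one block, and let $y$ be the sign of its example, or $y=0$ if it has none.

\paragraph{Concentration.}
Whenever a Gaussian coordinate has $|\xi|>L/2$, replace it by $\mathrm{sign}(\xi)\,\E[\xi^2\mid|\xi|>L/2]^{1/2}$. The new variables are independent and symmetric, have variance one, and are bounded by $L$ for large $T$. There are polynomially many of them in $T$, so with probability $1-o(1)$ none is changed. We analyze the run with the new variables.

By Azuma's inequality, a sum of at most $T$ martingale differences bounded by $\beta$ is at most $\beta L\sqrt T$ in absolute value, except with probability $2e^{-L^2/2}$. This permits a union bound over all blocks and times. Each sum below is stopped if a standard deviation in the block leaves $[3/4,5/4]$, or if the stated bounds on the means fail. The estimates show that no stopping occurs when all the Azuma bounds hold. They also show that each step changes $\sigma$ by $o(1)$, so clipping is inactive and \eqref{eq:small} holds. Let $\cG$ be the event that no block is shared, no Gaussian is changed, and all the Azuma bounds hold.

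\paragraph{The first step.}
If the batch loss has partial derivative $g$ in some coordinate, that coordinate is updated by $m\leftarrow m-g$ and $\sigma\leftarrow\sigma-g\xi$. Its second moment $m^2+\sigma^2$ therefore changes by
\begin{align}
\label{eq:moment}
-2gw+g^2(1+\xi^2).
\end{align}
Let $Z=m_1^2+\sigma_1^2-m_2^2-\sigma_2^2$, which is initially zero. The first step has $g=-y\zeta/r$ and $w=r+O(L)$ in coordinate 1. Since $r\ge L^2$, it gives $Z=(2y+o(1))\zeta$. Also $\Delta_1=O(Ln\zeta/r)$, as claimed.

\paragraph{Phase 1: shrinking the means while conserving $Z$.}
Each step multiplies $m_1+m_2$ by $1-c_1$ and $m_1-m_2$ by $1+c_1$, and adds martingale differences of size $O(L^2/T)$. Since $(1+c_1)^T\le r$, after $t$ steps both means equal
\[
r(1-c_1)^t+O(\zeta+rL^3/\sqrt T)=r(1-c_1)^t+o(1).
\]
In particular $w_1,w_2=O(r)$. The increments of $\sigma_1$ and $\sigma_2$ are $-c_1w_2\xi_1$ and $-c_1w_1\xi_2$. These are martingale differences of size $O(rL^2/T)$, so their sums are $o(1)$. The first-order terms in \eqref{eq:moment} are both $-2c_1w_1w_2$, and they cancel in $Z$. The second-order terms total $O(r^2L^4/T)=o(\zeta)$. The phase ends with $m_1,m_2,\sigma_1,\sigma_2=1+o(1)$ and $Z=(2y+o(1))\zeta$.

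\paragraph{Phase 2: copying $Z$ into a mean.}
While all parameters of the block are at most $2$ in absolute value, each changes by $O(c_2L^3)$ per step. So each changes by $O(1/L)$ during the whole phase. The increment of $m_3$ is $c_2(w_1^2-w_2^2)$, which has conditional mean $c_2Z$. By \eqref{eq:moment}, the increment of $Z$ is
\[
4c_2w_3(w_1^2+w_2^2)+O(c_2^2L^6),
\]
and the first term has conditional mean $O(c_2|m_3|)$. In both cases the martingale differences are $O(c_2L^3)$, so their sums are $O(T^{-1/2})$. Let $Z^*$ be the value of $Z$ at the start of the phase. With maxima taken over the phase,
\[
\max|m_3|\le L^{-4}\max|Z|+O(T^{-1/2}),\qquad\max|Z-Z^*|\le O(L^{-4})\max|m_3|+O(T^{-1/2}).
\]
Hence $Z=(2y+o(1))\zeta$ throughout. Summing the increments of $m_3$ shows that the phase ends with $m_3=(2y+o(1))L^4/\sqrt T$ and $m_4=0$.

\paragraph{Phase 3: amplification.}
Each step multiplies $m_3+m_4$ by $1+c_3$ and $m_3-m_4$ by $1-c_3$, and adds martingale differences of size $O(L^2/T)$. After $t$ steps, $m_3-m_4=o(1)$ and
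\[
m_3+m_4=(1+c_3)^t\,\frac{(2y+o(1))L^4+O(L^3)}{\sqrt T}.
\]
In particular $w_3,w_4=O(L^4)$. The increments $c_3w_4\xi_3$ and $c_3w_3\xi_4$ of $\sigma_3$ and $\sigma_4$ are martingale differences of size $O(L^6/T)$, so these standard deviations remain $1+o(1)$. At the end, $m_3+m_4=(2y+o(1))L^4$.

\paragraph{Conclusion.}
On $\cG$, every training example has expected loss $o(1)$ under the final posterior. Therefore $\errgen=1/2-o(1)$. For each coordinate, the sum of $|g|$ is $o(1)$ over the first step and Phase 2, $O(rL)$ over Phase 1, and $O(L^5)$ over Phase 3. Since $r\ge L^2$, this gives $R=O(rL^3)$. \qed

\end{document}
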